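# Reptile Matches the Bayes-Optimal Learner with Twice the Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-learned initialization is often described as a learned prior. Existing guarantees for non-convex models establish something weaker, namely that a shared low-dimensional subspace is recovered. This work compares Reptile directly with a learner that knows the prior. We study noisy linear regression tasks with isotropic Gaussian inputs and an *arbitrary* task mean and covariance. Reptile runs on a two-layer linear network from a large initialization, and trains both layers to zero loss on every task, with no regularizer and no validation data. We prove that with $2m+O(\sqrt m)$ samples per task it matches the Bayes-optimal learner for the Gaussian prior with $m$ samples, up to lower-order terms and the unavoidable cost of interpolating noise. The factor two cannot be improved. Initialization-based convex meta-learning, in contrast, needs $\Omega(d)$ samples in dimension $d$ for every nonzero task covariance. The proof shows that Reptile solves a convex program and learns a shifted *square root* of the task covariance.

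## 1 Introduction

In *meta-learning*, a learner uses many training tasks to reduce the number of samples it needs on a new one. Methods such as MAML [Finn et al., 2017] and Reptile [Nichol et al., 2018] keep only one thing from the training tasks: an initialization for gradient descent. The usual explanation of their success is that this initialization acts as a prior over tasks [Grant et al., 2018]. If so, fine-tuning from it should be nearly as sample efficient as Bayesian inference under the true prior.

Saunshi et al. [2020] showed that this fails for linear regression, and that overparameterization can help. For two tasks $\pm w_*\in\mathbb R^d$, every initialization of a linear model needs $\Omega(d)$ samples, whereas Reptile on a two-layer linear network brings this down to $O(1)$. Their upper bound uses population losses during meta-training, an initialization aligned with the tasks, and a tuned ridge penalty at test time. They asked about $k$-dimensional subspaces, finitely many samples per training task, and unaligned initializations. Behind these questions is a more basic one: *for a general task distribution, what does Reptile learn, and how far is it from the best possible learner?*

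We answer this question for their network and their input distribution. Our contributions are as follows.

- **A comparison with the Bayes learner.** For every task mean and covariance, Reptile with $2m+O(\sqrt m)$ noisy samples per task essentially attains the $m$-sample Bayes risk for the Gaussian prior with those moments. No low rank, spectral gap or task diversity is assumed.
- **Sharpness.** With $(2-\epsilon)m$ samples, the ratio between the two risks can be arbitrarily large.
- **A description of what is learned.** From any full-rank first layer of large enough scale, Reptile approaches the solution of a convex program. We compute this solution and its risk up to factors $1+O(n^{-1/2})$, where $n$ is the number of samples per task.
- **Polynomially many tasks.** From a scaled identity or a standard wide random first layer, $\mathrm{poly}(d)$ tasks suffice for any fixed accuracy and signal-to-noise ratio.

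**Paper organization:** Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the lower bounds against which Reptile is measured, and Section 5 states the main results. Section 6 sketches their proofs, and Section 7 shows that the factor two is tight. Full proofs are in the appendix.

## 2 Related Work

The closest work studies gradient-based meta-learning on two-layer linear networks when the tasks lie in a $k$-dimensional subspace. Collins et al. [2022a] prove subspace recovery for MAML and ANIL. Collins et al. [2022b] prove it for federated averaging, a batched relative of Reptile, on population losses. Both take the width to be $k$ and require some initial alignment. Yüksel et al. [2024] allow larger widths and finite samples for first-order ANIL, with infinitely many tasks, zero task mean and an isotropic covariance on the subspace. Saunshi et al. [2021] show that a train-validation split forces low rank, while the objective without a split has bad near-minimizers. Reptile uses no split, so its success here is due to its trajectory. To our knowledge, no earlier analysis of Reptile compares it with the Bayes risk for a general covariance.

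A second line of work designs estimators for the shared structure [Tripuraneni et al., 2021; Boursier et al., 2022]. Our convex program is the interpolating, infinite-task form of multi-task feature learning [Argyriou et al., 2008]. Its appearance agrees with the heuristic of Nichol et al. [2018] that Reptile reduces the distance to each task's solution set. Sun et al. [2021] estimate the task covariance and then optimize the weights of a minimum-norm interpolator. We determine the weights that Reptile finds unaided. A factor of two is also known in noiseless block-sparse recovery [Stojnic et al., 2009; Donoho et al., 2013], and the example in Section 7 is an analogue of that threshold.

Several of our tools are borrowed. The inner loop is handled by the conservation law of linear networks [Saxe et al., 2014] and a lazy-training expansion [Chizat et al., 2019]. The convergence rate uses the potential of Kivinen and Warmuth [1997]. That small eigenvalues act as a ridge penalty is the mechanism of benign overfitting [Bartlett et al., 2020]. Lemma D.2 is a risk approximation of the kind proved by Hastie et al. [2022] and Cheng and Montanari [2024]. We prove it directly because we need a finer coordinatewise error.

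## 3 Meta-Learning Setup

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $X^\dagger$ for the pseudo-inverse. The *columns* of a data matrix $X\in\mathbb R^{n\times d}$ are $x_1,\dots,x_d$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute, and they may change between occurrences.

### 3.2 Task distribution and excess risk

A task is a vector $v\in\mathbb R^d$ drawn from a distribution $\mu$. Its mean is $\bar v$, and its covariance $\Sigma$ has eigenvalues $\lambda_1,\dots,\lambda_d\ge0$. A sample of size $n$ from the task is $S=(X,y)$, where $X$ has independent standard Gaussian entries and
$$y=Xv+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n),\qquad\sigma>0 .$$
Here $X$, $v$ and $\xi$ are independent. We assume $\mathbb E\exp(\|v\|^2/r^2)\le2$ for some $r\ge\sigma$, which covers all bounded and all Gaussian task distributions. Throughout, $d\ge2n$ and $n$ exceeds a large absolute constant.

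If a within-task algorithm $\mathtt{Alg}$ returns the linear predictor $\hat v$, its excess risk is $\mathcal E_n(\mathtt{Alg},\mu)=\mathbb E\|\hat v-v\|^2$.

### 3.3 The Bayes benchmark

For a standard Gaussian $X\in\mathbb R^{m\times d}$, define
$$\mathcal B_m=\mathbb E\operatorname{tr}\big[\Sigma-\Sigma X^\top(X\Sigma X^\top+\sigma^2I)^{-1}X\Sigma\big].$$
If $\mu$ is Gaussian, this is the least excess risk of *any* algorithm with $m$ samples, even one that knows $\mu$ and $\sigma$. For general $\mu$ it is the least excess risk of any algorithm that is affine in $y$. That class includes ridge regression and early-stopped gradient descent on every fixed linear representation, from every initialization.

## 4 Lower Bounds

We first record two elementary limits. Part (a) is a covariance-dependent version of the convex lower bound of Saunshi et al. [2020]. Part (b) is the cost of interpolation identified by Muthukumar et al. [2020].

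**Proposition 4.1.**

*(a) If the output of $\mathtt{Alg}$ always lies in $w_0+\operatorname{rowspace}(X)$ for a fixed $w_0$, then $\mathcal E_n\ge(1-n/d)\operatorname{tr}\Sigma$.*

*(b) If the output always satisfies $X\hat v=y$, then $\mathcal E_n\ge\sigma^2n/(d-n-1)$.*

Part (a) covers gradient descent, SGD and ridge regression on a linear model from any meta-learned initialization. Always predicting $\bar v$ has risk $\operatorname{tr}\Sigma$, so these methods need $\Omega(d)$ samples to halve the trivial risk.

We also need a lower bound on the benchmark. Let
$$\varphi(t)=\sum_i \frac{t\lambda_i}{t+\lambda_i}.$$

**Lemma 4.2.** *If $t>0$ solves $(m+3)t=\sigma^2+\varphi(t)$, then $\mathcal B_m\ge\varphi(t)$.*

## 5 Non-Convex Meta-Learning Upper Bound

### 5.1 Within-task and meta-learning algorithms

The network has parameters $A\in\mathbb R^{N\times d}$ and $w\in\mathbb R^N$, with $N\ge d$. It represents the predictor $A^\top w$.

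$\mathtt{GD}(S;(A,w))$ – **Gradient descent on both layers:** Run gradient flow on $\frac12\|XA^\top w-y\|^2$ from $(A,w)$ and return its limit. The same algorithm is used on training and test tasks.

$\mathtt{Reptile}(S_{1:T};(A_0,w_0))$ – **Reptile:** Given samples of size $n$ from $T$ independent tasks, iterate
$$(A_{t+1},w_{t+1})=(1-\tau)(A_t,w_t)+\tau\,\mathtt{GD}(S_{t+1};(A_t,w_t)).$$

For $\Gamma\succ0$, we call $(A_0,w_0)$ a *$(\kappa,\Gamma)$-initialization* if $w_0=0$ and $\|\kappa^{-2}A_0^\top A_0-\Gamma\|\le5/\kappa$. Scaling any full-rank first layer by $\kappa$ gives an example. So does a first layer of width $N=\kappa^2d$ with independent $\mathcal N(0,1/d)$ entries. It has $\Gamma=I$ with probability at least $1-2e^{-d/2}$ when $\kappa\ge4$.

### 5.2 Upper bounds

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds for $m\ge1$, $n\ge2m+C\sqrt m$ and $d\ge2n$. For every $\mu$, every $\Gamma\succ0$ and all $\epsilon,\delta\in(0,1)$, there are $L$ and $\kappa_0$ with this property. Run $\mathtt{Reptile}$ from a $(\kappa,\Gamma)$-initialization with*
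$$\kappa\ge\kappa_0,\qquad 0<\tau\le\kappa^{-5},\qquad T=\lceil L\kappa^4/\tau\rceil. \tag{1}$$
*Then, with probability at least $1-\delta$,*
$$\mathcal E_n\big(\mathtt{GD}(\cdot;(A_T,w_T)),\mu\big)\le\Big(1+\frac C{\sqrt n}\Big)\frac d{d-n}\Big(\mathcal B_m+\frac{\sigma^2n}d\Big)+\epsilon .$$
*If $\Gamma=I$, the same $L$ and $\kappa_0$ work for all $n$ and all $\mu$ with a given $r$. They are at most $(d/\delta)^{C'}$, where $C'$ depends only on $r,\sigma,\epsilon$.*

**Remark.**

- The term $\sigma^2n/(d-n)$ is unavoidable by Proposition 4.1(b). It vanishes in the few-shot regime $n\ll d$.
- If $\Sigma$ has rank $k$ and $m\ge k+2$, least squares on its range gives $\mathcal B_m\le\sigma^2k/(m-k-1)$. So for $n\ge Ck$, Reptile has risk $O(\sigma^2k/n+\sigma^2n/d)+\epsilon$, whatever the condition number.
- For $\Gamma=I$, the algorithm is given neither the rank nor the spectrum of $\Sigma$.

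Theorem 5.1 follows from a description of the learned initialization. For $P\succ0$ and $\tilde y=y-X\bar v$, let
$$F(P)=\mathbb E\,\tilde y^\top(XPX^\top)^{-1}\tilde y,\qquad \hat v_P=\bar v+PX^\top(XPX^\top)^{-1}\tilde y,\qquad \mathcal R(P)=\mathbb E\|\hat v_P-v\|^2 .$$

**Theorem 5.2.** *The convex function $F$ has a unique minimizer $P_*$ among positive definite matrices of trace one. For all $\Gamma,\epsilon,\delta$ there are $L,\kappa_0$ such that, under (1) and with probability at least $1-\delta$,*
$$\|A_T^\top w_T-\bar v\|\le\epsilon,\qquad F\Big(\frac{A_T^\top A_T}{\|A_T\|_F^2}\Big)\le(1+\epsilon)F(P_*),\qquad \big|\mathcal E_n(\mathtt{GD}(\cdot;(A_T,w_T)),\mu)-\mathcal R(P_*)\big|\le\epsilon .$$
*For $\Gamma=I$, the numbers $L,\kappa_0$ are as described in Theorem 5.1.*

**Theorem 5.3.** *Let $\mathcal R_*=\mathcal R(P_*)$ and $s=(\sigma^2+\mathcal R_*)/n$. For some $\chi\in[1-n/d,1]$,*
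$$\mathcal R_*=\big(1+O(n^{-1/2})\big)\left[\frac{\sigma^2n}{d-n}+\chi\sum_{i=1}^d2s\left(1-\sqrt{\frac s{s+\lambda_i}}\right)\right]. \tag{2}$$
*Moreover, $P_*$ commutes with $\Sigma$. Up to factors $1+O(n^{-1/2})$, its eigenvalues are proportional to $\sqrt{\lambda_i+s}-c\sqrt s$, for some $c\in(0,1)$ with $1-c=O(n/d)$.*

The constants in Theorem 5.3 do not depend on $\Sigma$, $\sigma$ or $d$.

## 6 Proof Sketch

**Step 1: Reptile follows a matrix flow.** At large scale, one task changes the first layer very little, but the changes accumulate across tasks. The predictor $A^\top w$ settles near $\bar v$, and $P=A^\top A/\kappa^2$ follows an equation $\dot P=V(P)$.

**Step 2: The flow solves the convex program.** The field $V$ depends on the whole inner trajectory, through the signed areas that it sweeps. It is therefore not the gradient flow suggested by the distance heuristic. However, a symmetry of the Gaussian design shows that, in an eigenbasis of $P$, each entry of $V$ is a positive multiple of the same entry of $-\nabla F$. This makes $F(P)\operatorname{tr}P$ decrease. A trace inequality then rules out convergence to a singular matrix.

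**Step 3: Optimality produces a square root.** Coordinate $i$ behaves like a scalar problem with signal variance $\lambda_i$ and noise variance $s$, in which the observation is multiplied by a factor $e_i$. The optimality condition says that $(1-e_i)^2(\lambda_i+s)$ does not depend on $i$. When $n\ll d$, this gives $e_i\approx1-\pi_i$, where $\pi_i=\sqrt{s/(s+\lambda_i)}$. The Bayes rule would use $1-\pi_i^2$.

**Step 4: The square root costs at most a doubling of the noise.** The risk of this scalar rule is
$$\pi_i^2\lambda_i+(1-\pi_i)^2s=2s(1-\pi_i)\le2s\,\frac{1-\pi_i^2}{1+\pi_i^2}=\frac{2s\lambda_i}{2s+\lambda_i}. \tag{3}$$
The right side is the Bayes risk at noise variance $2s$, which corresponds to half as many samples.

## 7 Tightness of the Factor Two

The loss in (3) is real when the signal is strong.

**Theorem 7.1.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following holds for $m\ge C_\epsilon$, $m\le n\le(2-\epsilon)m$ and $d\ge C_\epsilon m$. If $\Sigma$ is $\lambda$ times a projection of rank $m-2$, then*
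$$\mathcal B_m\le m\sigma^2\qquad\text{and}\qquad\mathcal R_*\ge\frac{\epsilon^2}{16}\operatorname{tr}\Sigma-\sigma^2 .$$

As $\lambda/\sigma^2\to\infty$, the ratio $\mathcal R_*/\mathcal B_m$ diverges. So the factor two cannot be lowered even if an arbitrary constant factor is allowed in the risk.

## 8 Conclusions and Future Work

On a two-layer linear network, Reptile stores the task mean in its predictor and a shifted square root of the task covariance in its first layer. Compared with knowing the Gaussian prior, the worst-case price is a factor of two in samples. Several questions remain open.

- **Scale.** We need a large first layer and a small outer step. Small initializations are not covered.
- **Number of tasks.** The degree of our polynomial depends on the accuracy and the signal-to-noise ratio. We give no rate for general $\Gamma$.
- **Inputs and depth.** Step 2 uses isotropic inputs. It would be interesting to know what replaces the factor two for other inputs, and for deeper or non-linear networks.

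## A Appendix Overview

Appendix B proves the lower bounds. Appendix C analyzes the limiting flow, and Appendix D computes the risk of its limit. Appendix E shows that Reptile tracks the flow and proves the main results.

We write $Y=O_*(b)$ if, for each fixed $k$, we have $\|Y\|_{L^k}\le C_kb$ once $n\ge n_0(k)$. Such bounds multiply by Hölder's inequality, and only finitely many $k$ are used.

We use three standard facts about a standard Gaussian $Y\in\mathbb R^{k\times l}$.

- **(G1)** $\mathbb E(YY^\top)^{-1}=I/(l-k-1)$ if $l\ge k+2$. The expectation is infinite for smaller $l$.
- **(G2)** If $l\ge k+4$ and $t\ge1$, then $\Pr\big(\|Y^\dagger\|\ge te\sqrt l/(l-k+1)\big)\le t^{-(l-k+1)}$ [Halko et al., 2011, Proposition 10.4].
- **(G3)** For $k=n$ and a fixed diagonal $D$, we have $\|YDY^\top\|=O_*(|\operatorname{tr}D|+\sqrt n\|D\|_F+n\|D\|)$, by Bernstein's inequality and a net. For $D\succeq0$ this is $O_*(\operatorname{tr}D+n\|D\|)$.

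## B Lower bound proofs

**Proof of Proposition 4.1.** For (a), the error has norm at least that of the projection of $v-w_0$ onto $\ker X$. This subspace is uniformly random of dimension $d-n$, and $\mathbb E\|v-w_0\|^2\ge\operatorname{tr}\Sigma$. For (b), $X(\hat v-v)=\xi$ implies $\|\hat v-v\|^2\ge\xi^\top(XX^\top)^{-1}\xi$. Apply (G1). ∎

**Proof of Lemma 4.2.** Let $K=\sigma^2I_m+\sum_i\lambda_ix_ix_i^\top$ and $H=\operatorname{tr}K^{-1}$. Put $u_i=\lambda_ix_i^\top K^{-1}x_i$ and $\phi_i(z)=\lambda_iz/(1+\lambda_iz)$. Differentiating in $x_i$ gives
$$\operatorname{div}(K^{-1}x_i)=H-Hu_i-\lambda_ix_i^\top K^{-2}x_i,\qquad\nabla H=-2\lambda_iK^{-2}x_i .$$
Apply Gaussian integration by parts to the field $\phi_i(H)K^{-1}x_i$ and collect the terms containing $u_i$:
$$\mathbb E[Hu_i]=\mathbb E\big[H\phi_i(H)-\phi_i(H)\lambda_ix_i^\top K^{-2}x_i-2\phi_i'(H)\lambda_ix_i^\top K^{-3}x_i\big].$$
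We have $\phi_i\le1$ and $\phi_i'(H)\le1/(4H)$. Also
$$\sum_iu_i=m-\sigma^2H,\qquad \sum_i\lambda_ix_i^\top K^{-2}x_i\le H,\qquad \sum_i\lambda_ix_i^\top K^{-3}x_i\le H^2 .$$
Let $\Phi(z)=\sigma^2z+\sum_i\phi_i(z)$. Summing over $i$ yields $\mathbb E[H\Phi(H)]\le(m+\frac32)\mathbb EH$. The function $z\Phi(z)$ is convex, so $\Phi(\mathbb EH)\le m+\frac32$.

Now apply this bound with $\lambda_i$ replaced by zero. Let $K_i=K-\lambda_ix_ix_i^\top$ and $h_i=x_i^\top K_i^{-1}x_i$, so that $\mathbb Eh_i=\mathbb E\operatorname{tr}K_i^{-1}$. Since $\phi_i\le1$, we get $\Phi(\mathbb Eh_i)\le m+3=\Phi(1/t)$, and hence $\mathbb Eh_i\le1/t$. By the Sherman–Morrison formula and Jensen's inequality,
$$\mathcal B_m=\sum_i\mathbb E\frac{\lambda_i}{1+\lambda_ih_i}\ge\varphi(t).\qquad∎$$

## C The limiting flow

In Appendices C and D we center the tasks. The quantities of interest then depend on $\mu$ only through $\Sigma$, so we take $v\sim\mathcal N(0,\Sigma)$. Define
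$$K=XPX^\top,\quad\alpha=K^{-1}y,\quad g=X^\top\alpha,\quad G(P)=\mathbb E\,gg^\top,\quad a(P)=\mathbb E\|\alpha\|^2,\quad J(P)=F(P)\operatorname{tr}P,$$
$$g(u)=X^\top K^{-1}(I-e^{-uK})y,\qquad M=\int_0^\infty g(u)\dot g(u)^\top du,\qquad V(P)=\mathbb E[PM+M^\top P]. \tag{4}$$
Then $\hat v_P=Pg$, $M+M^\top=gg^\top$, $\nabla F=-G$ and $\langle P,G\rangle=F$. Both $F$ and $V$ are homogeneous of degree $-1$.

The function $F$ is convex because $y^\top K^{-1}y$ is convex in $K$. It is strictly convex because its noise part is $\sigma^2\mathbb E\operatorname{tr}K^{-1}$. Jensen's inequality and (G1) give
$$J(P)\ge\sigma^2n,\qquad J(I)=n\operatorname{tr}\Sigma+\frac{\sigma^2nd}{d-n-1}\le4nr^2. \tag{5}$$

**Smoothness.** For $\Lambda\ge d+r$, let
$$\mathcal P_\Lambda=\{P:\Lambda^{-1}I\preceq P\preceq\Lambda I\},\qquad Z=\Lambda+\|X\|+\|X^\dagger\|+\|v\|+\|\xi\| .$$
By (G2), $Z=O_*(\Lambda^C)$. We have $M=X^\top K^{-1}(yy^\top K^{-1}-Y)X$, where $Y$ solves $KY+YK=yy^\top$. So on $\mathcal P_{2\Lambda}$, the functions $\alpha,g,M$ and their first three derivatives in $P$ are $O(Z^C)$. It follows that $F,G,V$ and their first two derivatives are $O(\Lambda^C)$ there. Likewise $P\mapsto\hat v_P$ is $\Lambda^C$-Lipschitz into $L^2$.

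### C.1 Two structural lemmas

**Lemma C.1.** *In any basis where $P=\operatorname{diag}(p)\succ0$, we have $V_{ij}=m_{ij}G_{ij}$ for some $m_{ij}$ between $p_i$ and $p_j$.*

*Proof.* On the diagonal, $V_{ii}=2p_i\mathbb EM_{ii}=p_iG_{ii}$. For $i\ne j$, let $R(u)=X^\top K^{-1}(I-e^{-uK})X$. The signal part of $\mathbb EM_{ij}$ is $\sum_{k,l}\Sigma_{kl}\,\mathbb E\int R_{ik}\,dR_{lj}$.

Changing the sign of a column preserves $K$ and the law of $X$. So the noise part vanishes, as do all terms with $\{k,l\}\ne\{i,j\}$. Hence
$$\mathbb EM_{ij}=\Sigma_{ij}\theta_{ij},\qquad\theta_{ij}=\mathbb E\int R_{ii}\,dR_{jj}+\tfrac12\mathbb ER_{ij}(\infty)^2 .$$
The diagonal entries of $R(u)$ start at zero and increase, so $\theta_{ij}>0$. Finally, $G_{ij}=\Sigma_{ij}(\theta_{ij}+\theta_{ji})$ and $V_{ij}=\Sigma_{ij}(p_i\theta_{ij}+p_j\theta_{ji})$. ∎

**Lemma C.2.** *If $P\succeq0$ is diagonal with support $S$ and $|S|\ge n+2$, then $\sum_{i\in S}G_{ii}\le(|S|-n-1)\,a(P)$.*

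*Proof.* Write $y=X_Sv_S+\xi'$. Given $(X_S,v)$, the vector $\xi'$ is centered with covariance $(\sigma^2+\|v_{S^c}\|^2)I$. Let $\bar\sigma^2=\sigma^2+\mathbb E\|v_{S^c}\|^2$.

Write $X_S=W^{1/2}O$, where $W=X_SX_S^\top$, and $O$ has orthonormal rows and is independent of $W$. Put $B=(OP_{SS}O^\top)^{-1}$ and $z=B(Ov_S+W^{-1/2}\xi')$. Then $g_S=O^\top z$ and $\alpha=W^{-1/2}z$. With $\omega=1/(|S|-n-1)$, (G1) gives
$$\mathbb E\|g_S\|^2=\mathbb E\|BOv_S\|^2+\bar\sigma^2\omega\,\mathbb E\|B\|_F^2,$$
$$a=\omega\,\mathbb E\|BOv_S\|^2+\bar\sigma^2\,\mathbb E\|B^{1/2}W^{-1}B^{1/2}\|_F^2 .$$
By Jensen's inequality in $W$, the last expectation is at least $\omega^2\mathbb E\|B\|_F^2$. So $a\ge\omega\,\mathbb E\|g_S\|^2$. ∎

### C.2 Global convergence

**Lemma C.3.** *The minimizer $P_*$ exists and is unique. It satisfies $G(P_*)=F_*I$, where $F_*=F(P_*)$, and it is diagonal in every eigenbasis of $\Sigma$. The solution of $\dot P=V(P)$ from any $\Gamma\succ0$ exists for all time, and $P/\operatorname{tr}P\to P_*$.*

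*Proof.* Let
$$\mathcal I(P)=\sum_{i,j}m_{ij}\Big(G-\frac F{\operatorname{tr}P}I\Big)_{ij}^2 .$$
Lemma C.1 gives
$$\dot J=-\mathcal I\operatorname{tr}P\le0,\qquad\tfrac d{dt}(\operatorname{tr}P)^2=2J,\qquad\tfrac d{dt}\operatorname{tr}P^{-1}\le0 .$$
So the solution is global, and $\operatorname{tr}P\to\infty$ by (5). In the time $\rho=\log\operatorname{tr}P$, the matrix $\hat P=P/\operatorname{tr}P$ solves an autonomous equation. Evaluating all functions at $\hat P$, we have
$$\frac{d\hat P}{d\rho}=\frac VF-\hat P,\qquad\frac{dF}{d\rho}=-\frac{\mathcal I}F,\qquad\frac d{d\rho}\log\det\hat P=\frac{\operatorname{tr}G}F-d .$$
In particular $\int\mathcal I\,d\rho<\infty$.

**Claim.** There is $c>0$ such that every $P\succ0$ with $\operatorname{tr}P=1$, $F(P)\le J(\Gamma)$ and $\det P\le c$ satisfies $\operatorname{tr}G/F-d+\mathcal I/c\ge c$.

Suppose not. Then there is a sequence $P_k$ with $\det P_k\to0$, $\mathcal I(P_k)\to0$ and $\limsup\operatorname{tr}G(P_k)/F(P_k)\le d$. Express each problem in an eigenbasis of $P_k$, and let $\Sigma_k$ be the rotated covariance. Along a subsequence, $\Sigma_k$ converges, $F(P_k)\to f>0$, and $P_k$ converges to a diagonal $P$ with support $S\subsetneq[d]$. Couple the problems by taking $v=\Sigma_k^{1/2}v_0$ with $v_0$ standard Gaussian.

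Since $\mathcal I(P_k)\to0$, we have $G_{ii}(P_k)\to f$ for $i\in S$. Since $F(P_k)\ge\sigma^2\mathbb E\operatorname{tr}K_k^{-1}$ is bounded, Fatou's lemma shows that the limiting $K$ is almost surely invertible. Thus $g$ converges almost surely.

For $j\notin S$, the column $x_j$ is independent of $K$ and of $y'=y-v_jx_j$. So in the limiting problem,
$$G_{jj}=\mathbb E\|K^{-1}y'\|^2+\Sigma_{jj}\mathbb E(x_j^\top K^{-1}x_j)^2\ge\mathbb E\|K^{-1}y'\|^2+\Sigma_{jj}\mathbb E\operatorname{tr}K^{-2}=a(P).$$
By Fatou's lemma, $a(P)\le\liminf G_{jj}(P_k)<\infty$. Therefore $\mathbb E\|(X_SX_S^\top)^{-1}\|^2<\infty$, and $|S|\ge n+2$.

For $i\in S$, we have $p_{k,i}\,g_{k,i}^2\le y_k^\top K_k^{-1}y_k$. This is dominated by a constant times the integrable variable $(\|X\|^2\|v_0\|^2+\|\xi\|^2)\|(X_SX_S^\top)^{-1}\|$. Hence $G_{ii}(P)=f$ for $i\in S$, and Lemma C.2 gives $a(P)>f$. Consequently
$$\liminf\operatorname{tr}G(P_k)\ge|S|f+(d-|S|)\,a(P)>df .$$
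This contradiction proves the claim.

If $\det\hat P\le c$ held for all large $\rho$, the claim and $\int\mathcal I<\infty$ would force $\log\det\hat P\to+\infty$, which is impossible. So the trajectory has a positive definite limit point $P_*$. Since $F$ is monotone along the trajectory, it is constant on the forward orbit of $P_*$. Thus $\mathcal I(P_*)=0$, that is, $G(P_*)=F_*I$.

By strict convexity, $P_*$ is the unique minimizer, and $F(\hat P)\downarrow F_*$ implies $\hat P\to P_*$. Finally, $F$ is invariant under coordinate sign changes in an eigenbasis of $\Sigma$. Uniqueness therefore makes $P_*$ diagonal in that basis. ∎

### C.3 A rate that tolerates perturbations

A *$\zeta$-solution* is a piecewise smooth path $Q:[0,L']\to\mathcal P_{2\Lambda}$, with $L'\le L+1$, such that $\|Q(0)-\Gamma\|\le\zeta$ and $\|\dot Q-V(Q)\|\le\zeta$.

**Lemma C.4.** *Let $\Gamma=I$ and $\epsilon_1\in(0,1)$, and set*
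$$L=\max\{1,\ d^{2+2/\epsilon_1}/\sigma^2\},\qquad\Lambda=100\,dL(1+r)(1+1/\sigma)/(\epsilon_1\delta).$$
*If $\zeta\le\Lambda^{-C}$ for a large enough $C$, every $\zeta$-solution stays in $\mathcal P_{\Lambda/2}$. In an eigenbasis of $\Sigma$, it stays within $\Lambda^{O(1)}\zeta$ of its diagonal part $D(t)$. Moreover, $J(D(t))\le(1+2\epsilon_1)F_*$ for $t\ge L$.*

*Proof.* **Off-diagonal entries.** In this basis, $V$ and $G$ are equivariant under coordinate sign changes. So they are diagonal at $D=\operatorname{diag}(p)$. Also, for $i\ne j$, their $(i,j)$ entries depend to first order only on the $(i,j)$ entry of a perturbation. Let $\ell_{ij}$ and $-k_{ij}$ be the respective coefficients. Convexity of $F$ gives $k_{ij}\ge0$.

Suppose $p_i\ne p_j$, and add $b$ to the entries $(i,j)$ and $(j,i)$ of $D$. To first order, this rotates the two eigenvectors by the angle $b/(p_i-p_j)$. Apply Lemma C.1 in the rotated basis and let $b\to0$ along a subsequence. For some $\bar m$ between $p_i$ and $p_j$,
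$$\ell_{ij}-\frac{p_iG_{ii}-p_jG_{jj}}{p_i-p_j}=\bar m\Big(-k_{ij}-\frac{G_{ii}-G_{jj}}{p_i-p_j}\Big).$$
Thus $\ell_{ij}+\bar mk_{ij}$ is a convex combination of $G_{ii}$ and $G_{jj}$. In particular $\ell_{ij}\le G_{ii}+G_{jj}$. By continuity this also holds when $p_i=p_j$.

Put $z_{ij}=Q_{ij}/(p_ip_j)$ and $z=\max_{i\ne j}|z_{ij}|$. Taylor expansion gives
$$\dot p_i=p_iG_{ii}(D)+O(\Lambda^C(z+\zeta)),\qquad\dot z_{ij}=(\ell_{ij}-G_{ii}-G_{jj})z_{ij}+O(\Lambda^C(z^2+\zeta)).$$
The linear coefficient is nonpositive, so $z(t)\le\Lambda^C(\zeta+\int_0^tz^2)$. Since $L'\le\Lambda$, a continuity argument gives $z\le2\Lambda^C\zeta$ throughout, provided $\zeta$ is a small enough power of $1/\Lambda$.

**Diagonal entries.** Write $o$ for any term of size $\Lambda^{O(1)}\zeta$. Then $\dot p_i=p_iG_{ii}(D)+o$. It follows that $p_i\ge1/2$, that $\frac d{dt}J(D)\le o$, and that $\frac d{dt}(\operatorname{tr}D)^2=2J(D)+o$. Together with (5), these keep $Q$ in $\mathcal P_{\Lambda/2}$. They also give $\operatorname{tr}D(t)\ge d^{1+1/\epsilon_1}$ for $t\ge L$.

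Let stars denote quantities at $P_*$. By Cauchy–Schwarz, $F(D)=\mathbb E\,\alpha^\top K_*\alpha_*\le\sqrt{\langle P_*,G(D)\rangle F_*}$. Hence
$$\frac d{dt}\sum_ip_{*i}\log p_i=\langle P_*,G(D)\rangle+o\ge\frac{J(D)}{F_*}\,\frac d{dt}\log\operatorname{tr}D+o .$$
Integrate, using that $J(D)$ is nonincreasing up to $o$ and that $p_i\le\operatorname{tr}D$:
$$\log\operatorname{tr}D(t)\ge\frac{J(D(t))}{F_*}\log\frac{\operatorname{tr}D(t)}d+o .$$
For $t\ge L$ this yields $J(D(t))/F_*\le1+\epsilon_1+o$. ∎

## D The risk of the limit

In this appendix $\Sigma$ and $P=\operatorname{diag}(p)$ are both diagonal. We put $\varepsilon=n^{-1/2}$, and write $\approx$ for equality up to a factor $1+O(\varepsilon)$.

### D.1 Leave-one-out estimates

**Lemma D.1.** *If $p\ge0$ and $\sum_i\min(p_i,1)\ge1.02n$, then $\|K^{-1}\|=O_*(1/n)$.*

*Proof.* The vector $(\min(p_i,1))_i$ dominates a convex combination of indicators of sets of size $\lceil1.01n\rceil$. The map $K\mapsto\|K^{-1}\|^k$ is convex and decreasing. So it suffices to treat one such indicator, which is (G2). ∎

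The predictor $\hat v_P$ is invariant under scaling $P$. Call $P\succ0$ *normalized* if the numbers $e_i=p_i/(1+p_i)$ sum to $n$, and put $q_i=1-e_i$. Call a normalized $P$ *regular* if $\sum_ie_i^2\le0.9n$.

**Lemma D.2.** *If $P$ is regular and $a=a(P)$, then $\mathbb E\operatorname{tr}K^{-1}\approx1$ and*
$$G_{ii}=q_i^2\big[a+\lambda_i+O(\varepsilon)(e_ia+\lambda_i)\big], \tag{6}$$
$$\mathcal R(P)\approx\sum_i(e_i^2a+q_i^2\lambda_i),\qquad\sigma^2+\mathcal R(P)\approx na. \tag{7}$$

*Proof.* For $|I|\le2$, let $K_I$ be $K$ with the columns in $I$ removed.

**Step 1: Moment bounds.** Regularity says $\sum_ie_iq_i\ge0.1n$. Since $\min(2p_i,1)\ge e_i+e_iq_i/2$,
$$\sum_i\min(2p_i,1)\ge1.05n. \tag{8}$$
So Lemma D.1 gives $\|K_I^{-1}\|=O_*(1/n)$. For $i\in I$, it follows that $x_i^\top K_I^{-1}x_i=O_*(1)$.

Its reciprocal is also $O_*(1)$. Indeed, by regularity at most $0.94n$ indices have $p_j>50$. Let $z$ be the projection of $x_i$ orthogonally to those of these columns that are outside $I$. Then $\|z\|^2$ is chi-square with at least $0.06n$ degrees of freedom. The weights $p_j\le50$ sum to at most $51n$, so (G3) gives $z^\top K_Iz\le O_*(n)\|z\|^2$. Now use $x_i^\top K_I^{-1}x_i\ge\|z\|^4/(z^\top K_Iz)$.

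**Step 2: Concentration.** Let $h_i=x_i^\top K_i^{-1}x_i$ and $\omega_i=1/(q_i+e_ih_i)$. Then $\omega_i^{\pm1}=O_*(1)$, and
$$\frac1{1+p_ih_i}=q_i\omega_i,\qquad1-\omega_i=e_i\omega_i(h_i-1).$$
Let $H=\operatorname{tr}K^{-1}$. By Sherman–Morrison,
$$0\le\operatorname{tr}K_i^{-1}-H\le\|K_i^{-1}\|e_i\omega_ih_i=O_*(e_i/n).$$
The Efron–Stein inequality therefore gives $\operatorname{Var}H\le C/n$. Also $\mathbb E(h_i-\operatorname{tr}K_i^{-1})^2=2\mathbb E\operatorname{tr}K_i^{-2}\le C/n$. So $\|h_i-\mathbb EH\|_{L^2}=O(\varepsilon)$.

The identity $n=\operatorname{tr}(K^{-1}K)=\sum_i(1-q_i\omega_i)$ can be rewritten as $\sum_ie_iq_i\omega_i(h_i-1)=0$. Take expectations. Since $\mathbb E\omega_i$ is bounded below, we obtain $\mathbb EH\approx1$. Therefore $\|h_i-1\|_{L^2}=O(\varepsilon)$.

**Step 3: Removing one coordinate.** Let $\alpha_{(i)}=K_i^{-1}(y-v_ix_i)$, $z_i=x_i^\top\alpha_{(i)}$ and $\Delta=\hat v_P-v$. The variables $x_i$, $v_i$ and $(K_i,\alpha_{(i)})$ are independent. Sherman–Morrison gives
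$$g_i=q_i\omega_i(z_i+h_iv_i),\qquad\Delta_i=\omega_i(e_iz_i-q_iv_i),\qquad\alpha=\alpha_{(i)}-\Delta_iK_i^{-1}x_i. \tag{9}$$
Let $a_0=(\sigma^2+\sum_jq_j^2\lambda_j)/n$. We have
$$a=\sigma^2\mathbb E\operatorname{tr}K^{-2}+\sum_j\lambda_j\mathbb E\|K^{-1}x_j\|^2 .$$
Since $\operatorname{tr}K^{-2}\ge H^2/n$ and $\|K^{-1}x_j\|\ge q_j\omega_jh_j/\|x_j\|$, it follows that $a_0\le Ca$.

Step 1 with $I=\{i,j\}$ gives $\|K_i^{-1}x_j\|^2=O_*(q_j^2/n)$ for $j\ne i$. Also $\operatorname{tr}K_i^{-2}=O_*(1/n)$. As $\alpha_{(i)}$ is Gaussian given $X$, we get $\|\alpha_{(i)}\|^2=O_*(a_0)=O_*(a)$. By independence,
$$z_i=O_*(\sqrt a),\qquad x_i^\top K_i^{-1}\alpha_{(i)}=O_*(\sqrt a/n).$$
Expand $\|\alpha\|^2$ using (9). Terms linear in $v_i$ have mean zero, so
$$\mathbb Ez_i^2=\mathbb E\|\alpha_{(i)}\|^2=a+O\big((e_ia+q_i^2\lambda_i)/n\big).$$
By Step 2 and Cauchy–Schwarz, it follows that
$$\mathbb E\,\omega_i^2z_i^2=a+O(\varepsilon)(e_ia+q_i^2\lambda_i),\qquad\mathbb E\,\omega_i^2h_i^k\approx1\quad(k=0,1,2).$$

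**Step 4: Conclusion.** Substituting these estimates into (9) proves (6) and the first part of (7). It also gives
$$\mathbb E\,g_i\Delta_i=e_ia-(e_i^2a+q_i^2\lambda_i)+O(\varepsilon)(e_ia+q_i^2\lambda_i).$$
Since $X\Delta=\xi$, the left sides sum to $\mathbb E\,\alpha^\top\xi=\sigma^2\mathbb EH\approx\sigma^2$. Since $a_0\le Ca$, the errors sum to $O(\varepsilon na)$. This proves the second part of (7). ∎

### D.2 Proof of Theorem 5.3

Rescale $P_*$ so that it is normalized. We first assume that it is regular, and then remove this assumption.

By Lemmas C.2 and C.3, $G=c^2aI$ for some $c\in(0,1)$. Put $\pi_i=\sqrt{a/(a+\lambda_i)}$. Dividing (6) by $a+\lambda_i$ and taking square roots gives
$$c\pi_i=q_i\big[1+O(\varepsilon)(e_i+1-\pi_i)\big].$$
Since $1-\pi_i\le1-c\pi_i$, this implies
$$q_i\approx c\pi_i,\qquad e_i\approx1-c\pi_i. \tag{10}$$
Define
$$B=\sum_i(1-\pi_i),\qquad n'=\sum_i(1-c\pi_i)=d(1-c)+cB,\qquad\gamma=\frac{n'}d,\qquad x=\frac{cB}{n'} .$$
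Then $n'\approx n$ and $1-c=\gamma(1-x)$. Using $\pi_i^2\lambda_i=a(1-\pi_i^2)$ in (7), we get
$$\mathcal R_*\approx a\big[d(1-c)^2+2cB\big]=an'\big[\gamma(1-x)^2+2x\big]. \tag{11}$$
The second part of (7) now forces $x\le\frac12+O(\varepsilon)$. Also $\gamma\le\frac12+O(\varepsilon)$, because $d\ge2n$. Therefore
$$\sum_ie_i^2\approx\sum_i(1-c\pi_i)^2\le d(1-c)^2+(2-c)cB=n'\big[1-(1-\gamma)(1-x)\big]\le\big(\tfrac34+O(\varepsilon)\big)n .$$
So at a minimizer, $\sum_ie_i^2\le0.9n$ implies $\sum_ie_i^2\le0.8n$.

Now replace $\Sigma$ by $\theta\Sigma$, for $\theta\in[0,1]$. The objective is jointly continuous and strictly convex with an interior minimizer, so the minimizer is continuous in $\theta$. At $\theta=0$ it is isotropic, and $\sum_ie_i^2=n^2/d\le n/2$. The sum can never enter $(0.8n,0.9n]$. Hence **the normalized $P_*$ is always regular**.

Combining (11) with $an'\approx\sigma^2+\mathcal R_*$ gives
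$$\mathcal R_*\approx\gamma(\sigma^2+\mathcal R_*)+2aBc\,(1-\gamma+\gamma x/2).$$
Solving for $\mathcal R_*$,
$$\mathcal R_*\approx\frac{\gamma\sigma^2}{1-\gamma}+2aB\chi,\qquad\chi=\big(1-\gamma(1-x)\big)\Big(1+\frac{\gamma x}{2(1-\gamma)}\Big).$$
The bounds on $x$ and $\gamma$ imply $1-\gamma\le\chi\le1+O(\varepsilon)$.

Finally, $\gamma\approx n/d$ and $a\approx s$. Replacing $a$ by $s$ changes each $\pi_i$ and each $1-\pi_i$ by a factor $1+O(\varepsilon)$. This proves (2). By (10), $p_i=e_i/q_i\approx(1-c\pi_i)/(c\pi_i)$, which is the claim about eigenvalues. ∎

### D.3 Stability of the predictor

**Lemma D.3.** *There is $C'$, depending only on $r$ and $\sigma$, with the following property. If $P\succ0$ is diagonal with trace one and $F(P)\le(1+\epsilon_1)F_*$, where $\epsilon_1\le1/C'$, then $\mathbb E\|\hat v_P-\hat v_{P_*}\|^2\le C'\epsilon_1^{1/3}$.*

*Proof.* Here $\operatorname{tr}P_*=1$, and all constants may depend on $r$ and $\sigma$. Let
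$$U=\|P^{1/2}(g-g_*)\|^2=\|K^{-1/2}(K-K_*)K_*^{-1}y\|^2 .$$
Since $G(P_*)=F_*I$, we have $\mathbb EU=F(P)-F_*$. This is $O(\epsilon_1n)$ by (5).

Let $I=\{i:p_i+p_{*i}>200/n\}$, so that $|I|\le n/100$. Primes denote restriction to the other coordinates. Put $D=P'-P_*'$. By (G3), $\|K'\|$ and $\|K_*'\|$ are $O_*(1)$.

**Step 1: The small weights are close.** Let $\Pi$ project orthogonally to the columns in $I$. Then
$$\Pi X'DX'^\top\Pi=(\Pi K^{1/2})\,\big(K^{-1/2}(K-K_*)K_*^{-1}\big)\,(K_*'\Pi).$$
The outer factors have norms at most $\|K'\|^{1/2}$ and $\|K_*'\|$. The middle factor has expected squared Frobenius norm at most $\mathbb EU/\sigma^2$. So $\mathbb E\|\Pi X'DX'^\top\Pi\|_F=O(\sqrt{\epsilon_1n})$.

This norm has the law of $\|YDY^\top\|_F$, where $Y$ is Gaussian with $k=n-|I|$ rows. Its second moment is $k(\operatorname{tr}D)^2+k(k+1)\|D\|_F^2$. By Gaussian hypercontractivity, that is comparable to its squared mean. Thus
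$$(\operatorname{tr}D)^2+n\|D\|_F^2=O(\epsilon_1). \tag{12}$$

**Step 2: Both inverse kernels are bounded.** Choose $t$ so that $tP_*$ is normalized. Lemma D.2 gives $t\le2\mathbb E\operatorname{tr}K_*^{-1}\le2F_*/\sigma^2=O(n)$. By (8), $\sum_{i\notin I}\min(2tp_{*i},1)\ge1.04n$.

Write $\min(u,1)=u-(u-1)_+$, and note that at most $4t$ indices have $2t\max(p_i,p_{*i})>1$. So replacing $p_*$ by $p$ changes this sum by at most
$$2t\big(|\operatorname{tr}D|+2\sqrt t\|D\|_F\big)=O(\sqrt{\epsilon_1}\,n).$$
For small $\epsilon_1$, Lemma D.1 therefore applies to both $2tP$ and $2tP_*$. Hence $\|K^{-1}\|$ and $\|K_*^{-1}\|$ are $O_*(1)$.

**Step 3: The predictors are close.** Let $z=\hat v_P-\hat v_{P_*}$. Then $Xz=0$, so $z_I=-X_I^\dagger X'z'$. By (G2),
$$\|z\|^2\le\|z'\|^2+O_*(1/n)\|X'z'\|^2. \tag{13}$$
Inserting $z'=P'g'-P_*'g_*'$ gives
$$\|z\|^2\le O_*(1/n)\,(y^\top K^{-1}y+y^\top K_*^{-1}y)=O_*(1).$$

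For a finer bound, write $z'=P'(g'-g_*')+Dg_*'$. The first term contributes $O_*(1/n)U$ to (13). For the second, split $D=D_1+D_2$, where $D_1$ holds the $n$ entries of largest magnitude. Then $\|X'D_1g_*'\|^2\le O_*(n)\|Dg_*'\|^2$.

Also $\|D_2\|\le\|D\|_F/\sqrt n$ and $|\operatorname{tr}D_2|\le|\operatorname{tr}D|+\sqrt n\|D\|_F$. So (G3) and (12) give $\|X'D_2X'^\top\|=O_*(\sqrt{\epsilon_1})$. Since $g_*'=X'^\top\alpha_*$ and $\|\alpha_*\|^2=O_*(n)$,
$$\|z\|^2\le O_*(1)\big(U/n+\|Dg_*'\|^2+\epsilon_1\big).$$
The bracket has mean $O(\epsilon_1)$, because $\mathbb E\|Dg_*'\|^2=F_*\|D\|_F^2$. Thus $\mathbb E\|z\|=O(\sqrt{\epsilon_1})$. Conclude with $\mathbb E\|z\|^2\le(\mathbb E\|z\|)^{2/3}(\mathbb E\|z\|^4)^{1/3}$. ∎

## E Reptile proofs

We return to the original task distribution. Both loops keep $w$ and the columns of $A$ in the column space of $A_0$, so we may assume $N=d$.

Replace $(A,w)$ by $(A/\kappa,\kappa w)$, which preserves the predictor $\beta=A^\top w$, and put $\eta=\kappa^{-4}$. After a change of time, the inner flow is
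$$\dot w=AX^\top\varrho,\qquad\dot A=\eta\,w\varrho^\top X,\qquad\varrho=y-XA^\top w. \tag{14}$$
Let $L\ge1$, $\Lambda\ge100(d+r+L+1/\delta)$ and $\kappa\ge\Lambda^C$ for a large enough $C$.

### E.1 The inner and outer loops

**Lemma E.1.** *Suppose $P=A^\top A\in\mathcal P_\Lambda$ and $\|w\|\le\Lambda^3$. Define $g$ and $M$ as in (4), with $y-X\beta$ in place of $y$. For every $X$ of full row rank, (14) converges to a zero-loss point $(\bar A,\bar w)$ with*
$$\bar w=w+Ag+O(\eta Z^C),\qquad\bar A=A+\eta(wg^\top+AM)+O(\eta^2Z^C).$$

*Proof.* The matrix $A(u)A(u)^\top-\eta w(u)w(u)^\top$ is conserved. So the square matrix $A(u)$ has all singular values at least $(2\Lambda)^{-1/2}$. With $\nu=(2\Lambda)^{-1/2}/\|X^\dagger\|$, we have
$$\|\dot w\|\ge\nu\|\varrho\|,\qquad\tfrac d{du}\tfrac12\|\varrho\|^2\le-\|\dot w\|^2 .$$
Hence $\|\varrho(u)\|\le e^{-\nu^2u}\|\varrho(0)\|$ and $\int\|\dot w\|\le\|\varrho(0)\|/\nu$. It follows that the flow converges, that $\sup_u\|w(u)\|=O(Z^C)$, and that $\sup_u\|A(u)-A\|=O(\eta Z^C)$.

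Consequently
$$\dot\varrho=-X\big(A(u)^\top A(u)+\eta\|w(u)\|^2I\big)X^\top\varrho=-\big(K+O(\eta Z^C)\big)\varrho .$$
Duhamel's formula gives $\int\|X^\top\varrho(u)-\dot g(u)\|\,du=O(\eta Z^C)$. Integrating $\dot w$ gives $w(u)=w+Ag(u)+O(\eta Z^C)$, uniformly in $u$. Substitute this into $\dot A$ and integrate. ∎

Let $P_t=A_t^\top A_t$, $b_t=\beta_t-\bar v$ and $h=\tau\eta$. Under (1), $hT\in[L,L+1]$. Let $T_*$ be the first $t$ at which $P_t\notin\mathcal P_\Lambda$ or $\|b_t\|>\Lambda^2$.

**Lemma E.2.** *Assume (1) and $\Gamma\in\mathcal P_{\Lambda/2}$. For some $\zeta=\Lambda^{O(1)}/\kappa$, the following hold together with probability at least $1-\delta$.*

1. *$\|b_t\|\le\Lambda^2$ for all $t\le T\wedge T_*$, and $\|b_T\|\le\zeta$ if $T_*\ge T$.*
2. *There is a $\zeta$-solution $Q$ on $[0,h(T\wedge T_*)]$ with $\|Q(ht)-P_t\|\le\zeta$ for all $t\le T\wedge T_*$.*

*Proof.* For $t<T_*$, Lemma E.1 applies and gives
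$$b_{t+1}=b_t+\tau P_tg+O(hZ^C), \tag{15}$$
$$P_{t+1}=P_t+h\big(\beta_tg^\top+g\beta_t^\top+P_tM+M^\top P_t\big)+O(h\eta Z^C). \tag{16}$$

**The predictor.** Write $\mathbb E_t$ for expectation given the past. We have $\mathbb E_tg=-\bar Rb_t$, where $\bar R=\mathbb E_t[X^\top K^{-1}X]$. By sign symmetry, $\bar R$ commutes with $P_t$. Also $\bar R\succeq\frac n{d\Lambda}I$, since $K\preceq\Lambda XX^\top$. So $P_t\bar R\succeq\Lambda^{-3}I$.

Square (15), and use $\tau\le\eta/\kappa$ together with $h\Lambda^C\|b_t\|\le\tau\Lambda^{-3}\|b_t\|^2+\tau\eta^2\Lambda^{2C+3}$. This gives
$$\mathbb E_t\|b_{t+1}\|^2\le(1-\tau\Lambda^{-3})\|b_t\|^2+\Lambda^Ch/\kappa. \tag{17}$$
The additive terms sum to at most one over $T$ steps, and $\|b_0\|\le r$. By the maximal inequality for nonnegative supermartingales, $\|b_t\|$ exceeds $\Lambda^2$ by time $T\wedge T_*$ with probability at most $(r^2+1)/\Lambda^4\le\delta/3$.

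Iterating (17) with $\tau T\ge\kappa^4$, and separately summing it, we get
$$\mathbb E\big[\|b_T\|^2;\,T_*\ge T\big]\le\Lambda^C\eta,\qquad h\,\mathbb E\sum_{t<T\wedge T_*}\|b_t\|^2\le\Lambda^C\eta. \tag{18}$$
By Markov's inequality, item 1 fails with probability at most $2\delta/3$.

**The first layer.** The conditional mean of the bracket in (16) is a quadratic polynomial in $b_t$, and it equals $V(P_t)$ at $b_t=0$. It is therefore $V(P_t)+O(\Lambda^C\|b_t\|)$. The bracket has conditional second moment $O(\Lambda^C)$. Doob's inequality, Cauchy–Schwarz and (18) yield
$$\mathbb E\max_{t\le T\wedge T_*}\Big\|P_t-P_0-h\sum_{j<t}V(P_j)\Big\|\le\Lambda^C\big(\sqrt h+\sqrt\eta\big).$$
So this maximum is at most $\Lambda^C/\kappa$, except with probability $\delta/3$.

Let $Q$ interpolate linearly between the values $Q(ht)=P_0+h\sum_{j<t}V(P_j)$. On the $t$-th segment, $\dot Q=V(P_t)$, and $Q$ is within $\Lambda^C/\kappa$ of $P_t\in\mathcal P_\Lambda$. The Lipschitz bound on $V$ gives item 2. ∎

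### E.2 Proof of Main Results

**Proof of Theorem 5.2.** Existence and uniqueness of $P_*$ are in Lemma C.3. Fix a small $\epsilon_1>0$.

For general $\Gamma$, let $P(t)$ be the exact flow. By Lemma C.3, choose $L$ so that $P(t)/\operatorname{tr}P(t)$ is within $\epsilon_1$ of $P_*$ for all $t\ge L$. Choose $\Lambda$ so that $P(t)\in\mathcal P_{\Lambda/4}$ on $[0,L+1]$. By Grönwall's inequality, $\zeta$-solutions converge uniformly to $P(t)$ as $\zeta\to0$. For $\Gamma=I$, take $L$ and $\Lambda$ from Lemma C.4 instead.

In either case, for large $\kappa$ the path in Lemma E.2 stays in $\mathcal P_{\Lambda/2}$. Neither stopping condition can then occur, so $T_*>T$.

On a test task, Lemma E.1 gives
$$\bar A^\top\bar w=\hat v_{P_T}+O\big((\eta+\|b_T\|)Z^C\big).$$
So the fine-tuned predictor is within $\Lambda^C/\kappa$ of $\hat v_{Q(hT)}$ in $L^2$. For general $\Gamma$, all three conclusions now follow from scale invariance and continuity at $P_*$. We take $\epsilon_1$ small and then $\kappa$ large.

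For $\Gamma=I$, Lemma C.4 lets us replace $Q(hT)$ by its diagonal part at a further cost of $\Lambda^C/\kappa$. It also gives $J(P_T)\le(1+2\epsilon_1)F_*+\Lambda^C/\kappa$. By Lemma D.3,
$$\big|\sqrt{\mathcal E_n}-\sqrt{\mathcal R_*}\big|\le C'\epsilon_1^{1/6}+\Lambda^C/\kappa .$$
Equations (2) and (3) give $\mathcal R_*\le Cr^2$. So it suffices to choose $\epsilon_1$ depending only on $r,\sigma,\epsilon$, and to take $\kappa_0=\Lambda^C$. These choices are polynomial in $d/\delta$, and they do not depend on $n$ or otherwise on $\mu$. ∎

**Proof of Theorem 5.1.** By Theorem 5.2, it is enough to bound $\mathcal R_*$. Put $\nu=d/(d-n)$. By (2) and (3), there is $\omega=1+O(n^{-1/2})$ with $\omega\ge1$ such that
$$\mathcal R_*\le\Psi(\mathcal R_*),\qquad\Psi(R)=\omega\Big[(\nu-1)\sigma^2+\varphi\Big(\frac{2(\sigma^2+R)}n\Big)\Big].$$
The function $\varphi$ is nondecreasing, and $\varphi(t)/t$ is nonincreasing. Hence $\Psi(R)/R$ is strictly decreasing.

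Take $t$ from Lemma 4.2 and let $\bar R=\omega[(\nu-1)\sigma^2+\nu\varphi(t)]$. Then
$$\sigma^2+\bar R\le\omega\nu\big(\sigma^2+\varphi(t)\big)=\omega\nu(m+3)t .$$
For a large enough $C$, the hypothesis $n\ge2m+C\sqrt m$ implies $n\ge2\omega(m+3)$. So $2(\sigma^2+\bar R)/n\le\nu t$. Since $\varphi(\nu t)\le\nu\varphi(t)$, we get $\Psi(\bar R)\le\bar R$. Therefore
$$\mathcal R_*\le\bar R\le\omega\nu\big(\mathcal B_m+\sigma^2n/d\big).\qquad∎$$

**Proof of Theorem 7.1.** Let $k=m-2$. By (G1), least squares on the range of $\Sigma$ has risk $\sigma^2k/(m-k-1)\le m\sigma^2$. This bounds $\mathcal B_m$.

With $\pi=\sqrt{s/(s+\lambda)}$, equation (2) gives
$$ns\ge\mathcal R_*\ge\big(1-Cn^{-1/2}\big)(1-n/d)\,2sk(1-\pi).$$
Since $n\le(2-\epsilon)m$, this forces $\pi\ge\epsilon/4$ once $C_\epsilon$ is large. Hence $s\ge\pi^2\lambda\ge\epsilon^2\lambda/16$. Finally,
$$\mathcal R_*=ns-\sigma^2\ge\frac{\epsilon^2}{16}\operatorname{tr}\Sigma-\sigma^2 .\qquad∎$$
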